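\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How Much Dual Correction Is Needed?\\ An Exact Memory--Accuracy Law for Short Single-Loop Runs\\ in High-Dimensional Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-loop methods for Bi-Level Optimization (BLO) remove the bias of one-step differentiation by carrying a dual multiplier as large as the lower-level model. We determine what can be achieved with less memory. The lower level is strongly convex with condition number $\kappa$ and is trained on its own objective. A method makes $q$ exact, adaptive gradient and Hessian-vector calls per iteration and carries $S$ bits between iterations besides the lower-level variable. It is otherwise arbitrary. Let $m\to\infty$ be the lower-level dimension, $n=m^a$ the upper-level dimension, and $S=m^b$, where $0<a<b<1$ and $R=(1-a)/(1-b)$ is not an integer. If the number of iterations tends to infinity and is at most a small power of $m$, then the minimax hypergradient norm over normalized smooth problems converges to
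\[
\frac{\kappa-1}{2}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{q\lceil R\rceil-1}.
\]
The best accuracy is thus a staircase in the memory, with jumps at $S=m^{1-1/t}n^{1/t}$. The lower bound holds on quadratic problems, even when exact lower-level solutions are free. A sketched dual correction matches it with an iteration count independent of both dimensions.
\end{abstract}

\section{Introduction}

Bi-Level Optimization (BLO) describes learning tasks in which one problem is tuned through the solution of another, such as hyperparameter selection \cite{franceschi,pedregosa} and architecture search \cite{darts}. Often the Upper-Level (UL) variable $x\in\R^n$ is too large for finite differences, while the Lower-Level (LL) variable $y\in\R^m$ is larger still. Each additional vector of length $m$ then costs as much as another copy of the trained model.

Gradient-based methods approximate the hypergradient by unrolling the LL solver or by solving a linear system in the LL Hessian \cite{franceschi,pedregosa,grazzi}. Stopping either computation after a few steps leaves a bias. Liu, Liu, Yao, Zeng and Zhang \cite{bagdc} exhibited a quadratic problem on which the one-step scheme, which they call NOSA, can only converge to a wrong point. Their method BAGDC repairs it with a \emph{dual correction}: a multiplier $v\in\R^m$ that is updated once per iteration and carried to the next. Closely related methods appear in \cite{fsla,amigo,soba}, and a recent analysis is \cite{sharper}.

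Several works ask whether this cost can be reduced. Ji et al.\ \cite{loops} proved a nonvanishing error for short unrolling. Jiang et al.\ \cite{free} removed the auxiliary variable of a penalty method, at the price of a bias unless a flatness condition holds. Zhang et al.\ \cite{bros} save memory by computing updates in random subspaces. These results concern particular algorithms. Lower bounds for general algorithms, in BLO \cite{cjz} and for linear systems \cite{dem}, count oracle calls and leave memory unrestricted. The memory lower bound of Marsden et al.\ \cite{marsden} concerns superlinear memory in nonsmooth convex minimization.

\subsection{Motivations and Contributions}

The counter-example of \cite{bagdc} rules out one update. It leaves open whether quantization, sketching, randomization or a nonlinear encoding could do the work of the multiplier in far less space. This leads to our question. \emph{With a fixed number of Hessian-vector products per iteration and $S$ bits of carried state, how accurate can a single-loop method be?}

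We answer it for strongly convex LL problems trained on their own objective, and for runs that are short compared with the dimensions. Let $\kappa$ be the LL condition number, $q$ the number of LL oracle calls per iteration, and $K$ the number of iterations. Put
\begin{equation}\label{eq:tau}
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\tau_t=\frac{\kappa-1}{2}\rho^{\,qt-1},\qquad
S_t=m^{1-1/t}n^{1/t}.
\end{equation}
For fixed $\kappa,q,t$, our contributions are as follows.
\begin{itemize}
\item We construct a family of quadratic problems that is hard for every method. If $K=o(n)$, $n=o(m)$ and $KS\log^2(2K)=o(S_t)$, the worst-case hypergradient norm stays above $(1-o(1))\tau_t$. The method may be randomized, nonlinear and time-varying, and it receives the exact LL solution at every UL iterate.
\item We give a sketched dual correction that gets within any fixed $\varepsilon$ of $\tau_t$, for $t\ge2$, using $O(S_{t-1}\log m)$ bits. It handles nonconvex UL and nonquadratic LL objectives, and its iteration count does not depend on $n$ or $m$.
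\item The two bounds identify the limiting minimax error, including its constant, whenever the memory exponent lies strictly between two consecutive thresholds and $K\to\infty$ slowly enough.
\end{itemize}

Several ingredients are borrowed. Polynomial approximation underlies the matrix-vector lower bounds of \cite{chewi,dem}. Conditioning a Haar matrix on its observed products is standard \cite{vamp,dem}. Union bounds over memory states go back to \cite{bc}, and our integration by parts follows the idea of the van Trees inequality \cite{gill}. The algorithm uses CountSketch \cite{cs}; unbiased compression of derivative recursions appears in \cite{uoro,rad}. Exponents of the form $1-1/t$ also occur in the query complexity of Forrelation \cite{bansal}, in a different model. The main new step is Lemma~\ref{lem:window}. It separates what a method has learned by forward products from what it has learned by backward products, and shows that this separation survives a reordering of the computation.

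\section{Single-Loop Methods with Bounded Dual Memory}

We consider
\[
\min_{x\in\R^n}\ \varphi(x):=F(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\R^m}f(x,y),
\]
under the usual smoothness conditions, with normalized constants.

\begin{assumption}\label{ass}
Let $\kappa>1$. The function $f$ is $C^2$, with $\kappa^{-1}I\preceq\nabla^2_{yy}f\preceq I$ and $\|\nabla^2_{xy}f\|\le1$. The maps $\nabla F$, $\nabla^2_{yy}f$ and $\nabla^2_{xy}f$ are $1$-Lipschitz, and $\|\nabla_yF\|\le1$. Finally, $\|y^*(0)\|\le1$ and $\varphi(0)-\inf\varphi\le\kappa^2$.
\end{assumption}

Norms are Euclidean or operator norms, and $P_X$ is the orthogonal projection onto a subspace $X$. The hypergradient is $\nabla\varphi(x)=\nabla_xF-\nabla^2_{xy}f\,[\nabla^2_{yy}f]^{-1}\nabla_yF$, evaluated at $(x,y^*(x))$.

\begin{definition}\label{def}
A \emph{$(q,S)$-method} keeps a state $\sigma_k\in\{0,1\}^S$, from which it decodes the UL iterate $x_k$ and a stepsize $\beta_k$. The state $\sigma_0$ is fixed and $y_0=0$. Iteration $k$ has three steps.
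\begin{enumerate}
\item The LL variable is updated by $y_{k+1}=y_k-\beta_k\nabla_yf(x_k,y_k)$.
\item The method reads $\sigma_k$, $y_0,\dots,y_{k+1}$ and $y^*(x_k)$. It evaluates $F$ and $\nabla F$ freely. It makes $q$ adaptive calls, at arbitrary arguments, to the exact oracle
\[
(x,y,v)\ \longmapsto\ \big(f(x,y),\ \nabla f(x,y),\ \nabla^2_{xy}f(x,y)v,\ \nabla^2_{yy}f(x,y)v\big).
\]
\item It writes $\sigma_{k+1}$, and its workspace is erased.
\end{enumerate}
The rules are arbitrary Borel maps. They may depend on $k$ and on a random seed independent of the problem.
\end{definition}

With variables stored in finite precision, NOSA is such a method with $q=1$ and state $x$. The strongly convex version of BAGDC is one with $q=2$ and state $(x,v)$. Truncated Neumann and conjugate gradient schemes, with or without warm starts, are also covered. For given $\kappa$ and $q$, the minimax error is
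\[
\cE(n,m,S,K)=\inf_{(q,S)\text{-methods}}\ \sup_{(F,f)}\ \E\min_{0\le k\le K}\|\nabla\varphi(x_k)\|,
\]
where the supremum is over problems satisfying Assumption~\ref{ass}.

Two features of the model matter. First, $S$ counts only the state carried between iterations; workspace within an iteration is free. Second, the LL variable is free of charge because it follows the LL objective. A penalty or aggregation method that mixes $F$ into a vector of length $m$ can store a multiplier in it, and must count that vector in $S$.

\subsection{A Counter-Example for All Methods}

By a theorem of Chebyshev, $\tau_t$ is the error of the best uniform approximation of $1/\lambda$ on $[1/\kappa,1]$ by polynomials of degree at most $qt-1$. Let $L=qt+1$. Lemma~\ref{lem:jacobi} derives from this a symmetric tridiagonal $L\times L$ matrix $M$ with spectrum in $[1/\kappa,1]$ and $(M^{-1})_{L1}=\tau_t$.

\begin{exam}\label{ex}
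Let $d=\lfloor m/L\rfloor\ge n$, regard $\R^n$ as a subspace of $\R^d$, and let $0<\delta\le1$. Independently draw Haar orthogonal $d\times d$ matrices $U_1,\dots,U_L$, a uniform unit vector $\theta\in\R^n$, and $\xi\sim\mathcal N(0,I_d/d)$. Put
\[
W_0=I,\qquad W_j=U_j\cdots U_1,\qquad c=W_L\theta+\delta\xi,\qquad \bar c=c/\|c\|.
\]
For $y=(y^1,\dots,y^L)\in(\R^d)^L$, define
\begin{align*}
f(x,y)&=\frac12\sum_{j=1}^LM_{jj}\|y^j\|^2+\sum_{j=2}^LM_{j,j-1}\ip{y^j}{U_jy^{j-1}}-\ip{y^1}{U_1x},\\
F(x,y)&=\tfrac12\|x\|^2-\ip{\bar c}{y^L}.
\end{align*}
The remaining $m-Ld$ coordinates contribute half their squared norm to $f$ and play no further role.
\end{exam}

The LL Hessian is the conjugate of $M\otimes I_d$ by $\operatorname{diag}(W_1,\dots,W_L)$. Hence
\begin{equation}\label{eq:sol}
y^*(x)^j=(M^{-1})_{j1}W_jx,\qquad \nabla\varphi(x)=x-x^*,\qquad x^*=\tau_tP_{\R^n}W_L^\top\bar c.
\end{equation}
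In particular $\varphi(0)-\inf\varphi\le\tau_t^2/2$, and Assumption~\ref{ass} holds. For small $\delta$ the solution is close to $\tau_t\theta$. An LL solve reveals only one linear measurement of $\theta$. To obtain all of $\theta$ at once, a method must pull $c$ back through $qt+1$ rotations. This crosses $t$ iteration boundaries, and each crossing keeps roughly a fraction $S/m$ of the signal energy. Recovering $n$ coordinates requires a fraction $n/m$. The equation $(S/m)^t=n/m$ gives the threshold $S_t$, and Theorem~\ref{thm:lower} makes this intuition rigorous.

\subsection{Sketched Dual Correction}

Let $D=qt$, and write the best approximation of degree at most $D-1$ in the Chebyshev basis:
\[
p(\lambda)=\sum_{i=0}^{D-1}p_i\,T_i\!\left(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\right).
\]
We evaluate it over $t$ iterations and compress the dual vectors at each boundary.

To sketch $z\in\R^{2m}$ into $r$ numbers, where $r\le m$ is a power of two, draw four-wise independent uniform signs $s_i$. Independently draw pairwise independent uniform buckets $h(i)\in\{1,\dots,r\}$. Store the sums $b_j=\sum_{h(i)=j}s_iz_i$ and the hash seeds, which take $O(\log m)$ bits. Decode by $\hat z_i=s_ib_{h(i)}$. This is CountSketch \cite{cs}.

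\begin{algorithm}[ht]
\caption{Sketched Dual Correction}\label{alg}
\begin{algorithmic}[1]
\State Set $x=0$, $y=0$, $\alpha=1/(8\kappa^3)$ and $K_0=\lceil16\kappa^5/\varepsilon^2\rceil$.
\For{$K_0$ epochs}
\State Keeping $x$ fixed, run $O(\kappa\log(2\kappa/\varepsilon))$ iterations with $\beta=1$. Then set $\beta=0$.
\State Write $A=\nabla^2_{yy}f(x,y)$, $B=\nabla^2_{xy}f(x,y)$, $Z=((\kappa+1)I-2\kappa A)/(\kappa-1)$.
\State Set $v_0=\nabla_yF(x,y)$ and $g=0$.
\For{$i=0,\dots,D-1$}
\State With one oracle call, set $g\gets g+p_iBv_i$ and $v_{i+1}=2Zv_i-v_{i-1}$ (for $i=0$, $v_1=Zv_0$).
\If{$q$ divides $i+1$ and $i+1<D$}
\State Sketch $(v_{i+1},v_i)$ with new hashes, end the iteration, and resume from the decoded pair.
\EndIf
\EndFor
\State Project $g$ onto the ball of radius $\kappa$ and set $x\gets x-\alpha(\nabla_xF(x,y)-g)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Two points help in reading Algorithm~\ref{alg}.
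\begin{itemize}
\item The state consists of $x$, $g$ and one sketch, all rounded. Exact LL solutions are never used.
\item The decoded dual vectors have large relative error. The method works because this error is spread over all $m$ directions, while $B$ reads only $n$ of them.
\end{itemize}

\section{Theoretical Investigation}

We state two non-asymptotic bounds and then their high-dimensional consequences. All proofs are in the Supplemental Material.

\subsection{General Results for Finite Dimensions}

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $\kappa>1$, let $q,t,K\ge1$ be integers, and put $L=qt+1$. Suppose $m\ge Ln$ and $S\ge\log_2m$, and set
\[
\Delta=\frac{L^3K}{n}+\frac mn\left(\frac{CL^8KS\log^2(2K)}{m}\right)^t.
\]
For every $(q,S)$-method there is a quadratic problem from Example~\ref{ex} on which
\[
\E\min_{0\le k\le K}\|\nabla\varphi(x_k)\|\ \ge\ (1-C\Delta^{1/3})\,\tau_t.
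\]
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose Assumption~\ref{ass} holds and $n\le m$. Let $t\ge2$, $D=qt$ and $0<\varepsilon\le1$. Let $r\le m$ be a power of two such that
\begin{equation}\label{eq:r}
14\kappa^2D^2\,\frac nm\left(\frac{20D^2m}{r}\right)^{t-1}\le\varepsilon^2.
\end{equation}
Then Algorithm~\ref{alg} can be implemented as a $(q,S)$-method with $\E\min_{k\le K}\|\nabla\varphi(x_k)\|\le\tau_t+3\varepsilon$, where
\[
S=O\big((n+r)\,t\log(Dm\kappa/\varepsilon)\big),\qquad
K=O\big(\kappa^5\varepsilon^{-2}(t+\kappa\log(2\kappa/\varepsilon))\big).
\]
If the pair is stored without sketching, the same holds with $m$ in place of $r$ and without \eqref{eq:r}.
\end{theorem}

\subsection{The Exact Law in High Dimension}

\begin{theorem}[Memory--accuracy law]\label{thm:law}
Fix $\kappa>1$, $q\ge1$ and $0\le a<b<1$ such that $R=(1-a)/(1-b)$ is not an integer. Fix $0<\nu<1-b-(1-a)/\lceil R\rceil$. Let $m\to\infty$ with
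\[
n=m^{a+o(1)},\qquad S=m^{b+o(1)},\qquad K\to\infty,\qquad K=o(n),\qquad K\le m^\nu.
\]
Then
\[
\cE(n,m,S,K)\ \longrightarrow\ \frac{\kappa-1}{2}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{q\lceil R\rceil-1}.
\]
\end{theorem}

In this regime, memory allows a method to chain the Hessian-vector products of exactly $\lceil R\rceil$ iterations. Raising the memory exponent brings no gain until the next threshold is crossed. For example, $\kappa=9$, $q=2$ and $a=1/4$ give the following values.
\begin{center}
\begin{tabular}{lccc}
\toprule
Memory exponent $b$ & $(1/4,\,5/8)$ & $(5/8,\,3/4)$ & $(3/4,\,13/16)$\\
Limiting minimax error & $1/2$ & $1/8$ & $1/32$\\
\bottomrule
\end{tabular}
\end{center}

The lower bound also applies to longer runs and to growing condition numbers.

\begin{corollary}\label{cor}
Fix $q\ge1$ and $0<a<1$. Let $n=\lceil m^a\rceil$, $S\ge\log_2m$ and $m\to\infty$.
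\begin{enumerate}
\item[(i)] Fix $\kappa>1$ and $0<\omega<1$. If $K=o(n)$ and $KS\le m^{1-\omega}$, then $\liminf\cE\ge\tau_{\lfloor1/\omega\rfloor+1}>0$.
\item[(ii)] Let $\kappa=(q\lceil\log_2m\rceil)^2$. Then $\cE\le1$ is attainable with $K=\operatorname{polylog}m$ and $S=m\operatorname{polylog}m$. Conversely, $\cE\le1$ requires $K=\Omega(n/\log^3m)$ or $KS=\Omega(m/\log^{10}m)$.
\end{enumerate}
\end{corollary}

In part (ii), cutting the memory to $m^{1-\omega}$ raises the required number of iterations from polylogarithmic to polynomial in $m$. Some restriction of $K$ in terms of $n$ is unavoidable. The model supplies $\varphi(x_k)$, so finite differences approximate a hypergradient in $n+1$ iterations without any multiplier.

\section{Conclusion}

For strongly convex LL problems trained on their own objective, we determined the accuracy that a given amount of dual memory buys in short high-dimensional runs. As the target error decreases, the required memory exponent tends to one. In this sense the full multiplier of BAGDC is necessary. At any fixed accuracy, however, the multiplier can be compressed by a power of $m/n$ while the iteration count stays independent of the dimensions. We have not determined the limit when $R$ is an integer, or for runs longer than those in Theorem~\ref{thm:law}.

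\appendix
\section*{Supplemental Material}

\section{The Extremal Tridiagonal Matrix}

We use the following classical result of Chebyshev; see \cite{meinardus}. For $j\ge0$,
\[
\min_{\deg p\le j}\ \max_{\lambda\in[1/\kappa,1]}|1/\lambda-p(\lambda)|=\frac{\kappa-1}{2}\rho^j,
\]
and the error of the best polynomial attains this magnitude with alternating signs at $j+2$ points.

\begin{lemma}\label{lem:jacobi}
For $L=qt+1$ there is a symmetric tridiagonal $M\in\R^{L\times L}$ with spectrum in $[1/\kappa,1]$ and $(M^{-1})_{L1}=\tau_t$.
\end{lemma}

\begin{proof}
Let $p$ be the best polynomial of degree at most $L-2$, with alternation points $\lambda_1<\dots<\lambda_L$. Take weights $\omega_i$ proportional to $\prod_{l\ne i}(\lambda_i-\lambda_l)^{-1}$. These divided-difference weights alternate in sign and annihilate polynomials of degree at most $L-2$. Scale them so that $\sum_i|\omega_i|=1$ and $\omega_i$ has the sign of $1/\lambda_i-p(\lambda_i)$. Then $\sum_i\omega_i/\lambda_i=\tau_t$.

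For the probability measure with masses $|\omega_i|$ at $\lambda_i$, let $\pi_0=1,\pi_1,\dots,\pi_{L-2}$ be the orthonormal polynomials. The function $\pi_{L-1}(\lambda_i)=\operatorname{sign}\omega_i$ completes them to an orthonormal basis. Let $M$ represent multiplication by $\lambda$ in this basis. It is symmetric with eigenvalues $\lambda_i$. It is tridiagonal because $\lambda\pi_i\perp\pi_j$ for $j\ge i+2$. Finally, $(M^{-1})_{L1}=\sum_i\omega_i/\lambda_i$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

We bound the expected error on the random problem of Example~\ref{ex}. It suffices to do so for each fixed seed, so assume the method is deterministic. Put $N=5qK$. The theorem is trivial unless $C\Delta^{1/3}<1$. Taking $C$ large, we may therefore assume
\begin{equation}\label{eq:small}
\Delta\le1,\qquad L^3K\le n,\qquad N\le n/4\le d/4.
\end{equation}
The symbols $C_1,C_2,\dots$ denote absolute constants.

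\subsection{Forward and backward products}

Give $c$ to the method, so that it knows $F$. Call $U_jz$ a \emph{forward product} and $U_j^\top z$ a \emph{backward product}. A \emph{batch} is a list of products of one direction whose arguments are all fixed before any of them is answered. We reveal its answers one at a time.

Iteration $k$ can be simulated by $\ell=L+2q\le3L$ batches. Those at positions $1,\dots,L$ are forward and compute $W_1x_k,\dots,W_Lx_k$. By \eqref{eq:sol} they determine $y^*(x_k)$. Together with their counterparts from earlier iterations, they also determine $y_0,\dots,y_{k+1}$. Indeed, by induction, $y_{k+1}^j$ is a linear combination of $W_jx_0,\dots,W_jx_k$ with coefficients determined by $M$ and the stepsizes. Each oracle call at $(x,y,v)$ is then answered from two batches:
\[
\big(U_1x;\ U_jy^{j-1},\,U_jv^{j-1}\ \text{for }j\ge2\big)
\quad\text{and}\quad
\big(U_j^\top y^j,\,U_j^\top v^j\ \text{for }j\ge1\big).
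\]
Each matrix receives at most $N$ products in total. The memory restriction enters through the following property.
\begin{quote}
\textbf{(D)} Once $\sigma_0,\dots,\sigma_{K-1}$ are prescribed, the arguments at position $i$ of iteration $k$ are determined by $c$ and the answers at positions smaller than $i$ in iterations $0,\dots,k$.
\end{quote}

The next definitions apply to any adaptive process with at most $N$ products per matrix. Let $\cF_0$ be generated by $\theta$, $\xi$ and $W_1\theta,\dots,W_L\theta$; it determines $c$. The \emph{history} consists of $\cF_0$ and the answers so far. Let $\cH_j=(W_j\theta)^\perp$. Take the span of the arguments of past forward products with $U_j$ and the answers of past backward products with $U_j$. Its projection onto $\cH_{j-1}$ is denoted by $I_j$.

Given the history, the matrices are independent. Each $U_j$ is known on $\R W_{j-1}\theta\oplus I_j$, and is a uniform isometry from the orthogonal complement of that space to the orthogonal complement of its image. This standard fact (see, e.g., \cite{vamp}) follows by induction: conditioning a uniform isometry on one image or preimage leaves a uniform isometry between the complements. Writing $V_j=U_jP_{I_j}$, we obtain
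\begin{equation}\label{eq:mean}
\E[U_L\cdots U_jz\mid\text{history}]=V_L\cdots V_jz
\end{equation}
for every $z\in\cH_{j-1}$ determined by the history.

Call a revealed vector \emph{fresh} if, given the preceding history, it is uniform on the unit sphere of a subspace of dimension at least $d/2$. A product either leaves $I_j$ unchanged or adds a unit vector $h\perp I_j$, and which case occurs is known in advance. Fix $h$ by Gram--Schmidt. Since $d-1-N\ge d/2$, there are two possibilities:
\begin{itemize}
\item for a forward product, $h$ is known in advance and $U_jh$ is fresh;
\item for a backward product, $U_jh$ is known in advance and $h$ is fresh.
\end{itemize}
Let $V_j^+$ and $V_j^-$ be the sums of $U_jhh^\top$ over the forward and backward products, respectively. They are partial isometries, and $V_j=V_j^++V_j^-$. Unless stated otherwise, these operators are taken at the end of the process.

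\begin{lemma}\label{lem:overlap}
Let $G$ and $H$ be the spans of two orthonormal lists of length at most $N$. Suppose that at some stopping time the first list is empty and the current second list is determined by the history. Afterwards the lists grow only by fresh vectors, each assigned to one list before it is seen. Then
\[
\Pr(\|P_GP_H\|>\eta\mid\cF_0)\le81^Ne^{-d\eta^2/32},\qquad
\E[\|P_GP_H\|^2\mid\cF_0]\le C_1N/d.
\]
\end{lemma}

\begin{proof}
Write the lists as $(g_i)$ and $(h_i)$, with absent vectors set to zero. Fix unit vectors $a,b\in\R^N$ and follow $X=\ip{\sum_ia_ig_i}{\sum_ib_ih_i}$ as the lists grow. It starts at zero. Appending $g_i$ adds $a_i\ip{g_i}{z}$, where $z$ is known and $\|z\|\le1$. The case of $h_i$ is symmetric.

A fresh vector $g$ satisfies the spherical moment bound $\E e^{\lambda\ip gz}\le e^{\lambda^2\|z\|^2/d}$, conditionally on the past. Each coefficient is used at most once, so $\E[e^{\lambda X}\mid\cF_0]\le e^{2\lambda^2/d}$. Thus $X>\eta/2$ has conditional probability at most $e^{-d\eta^2/32}$.

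The unit sphere of $\R^N$ has a $1/4$-net of size at most $9^N$. The norm $\|P_GP_H\|$ is at most twice the maximum of $X$ over pairs $(a,b)$ in this net \cite[Section 4.4]{vershynin}. A union bound gives the first claim, and integrating the tail gives the second.
\end{proof}

\subsection{Backward information decays every $q$ matrices}

\begin{lemma}\label{lem:window}
Let $\gamma^2=C_2L^8KS\log^2(2K)/m$. In the actual run, with conditional probability at least $1-1/d$ given $\cF_0$,
\[
\|V_{j+q}^-\cdots V_j^-\|\le\gamma\quad(1\le j\le L-q),
\qquad\text{and}\qquad \|V_L^-\cdots V_1^-\|\le\gamma^t.
\]
\end{lemma}

\begin{proof}
Prescribe an arbitrary state sequence $\sigma=(\sigma_0,\dots,\sigma_{K-1})$. Start each iteration from its prescribed state, ignoring the state written by the previous one. Call an order of the batches \emph{admissible} if it respects the dependencies in (D). All admissible orders give the same arguments and answers. Each is an adaptive process with its own operators $V_j^-$. Steps 1--3 use finitely many bounds $\|P_GP_H\|\le\eta$ of the type in Lemma~\ref{lem:overlap}. Step 4 shows that they hold simultaneously with high probability.

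\emph{Step 1: the parallel order.} Execute position $1$ of all iterations as one batch, then position $2$, and so on. This order is admissible and has only $q$ backward batches. Denote its backward operators by $\widetilde V_j$. Let $\widetilde V_{j,\le i}$ and $\widetilde V_{j,\ge i}$ be the contributions of the backward batches numbered at most $i$ and at least $i$.

The range of $\widetilde V_{j,\le i}$ is known before backward batch $i$ is answered. The row space of $\widetilde V_{j+1,\ge i}$ is spanned by fresh vectors revealed from then on. Lemma~\ref{lem:overlap} therefore applies to the bound
\[
\|\widetilde V_{j+1,\ge i}\,\widetilde V_{j,\le i}\|\le\eta.
\]
In $\widetilde V_{j+q}\cdots\widetilde V_j$, the leftmost factor equals $\widetilde V_{j+q,\ge1}$. Replace the next factor by $\widetilde V_{j+q-1,\ge2}$, the next by $\widetilde V_{j+q-2,\ge3}$, and so on. Each replacement changes the product by at most $\eta$. The last factor becomes $\widetilde V_{j,\ge q+1}=0$, so
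\begin{equation}\label{eq:parallel}
\|\widetilde V_{j+q}\cdots\widetilde V_j\|\le q\eta.
\end{equation}

\emph{Step 2: one swap.} Swap two adjacent batches, neither of which depends on the other. The spaces $I_j$ before and after the pair are unchanged. If the batches have the same direction, $V_j^-$ is unchanged too.

Otherwise, let $J$ be the orthogonal increment of $I_j$ that the forward batch produces when it goes first. Define $J'$ likewise for the backward batch. The increment of the pair is $J+J'$. The backward contribution is $U_jP_{J'}$ in one order and $U_j(P_{J+J'}-P_J)$ in the other. Thus $U_j^\top V_j^-$ changes by
\[
\pm(P_J+P_{J'}-P_{J+J'}),
\]
a symmetric operator supported on $J+J'$.

The operator $P_J+P_{J'}$ is nonsingular on $J+J'$. Its nonzero eigenvalues are eigenvalues of the Gram matrix $\left(\begin{smallmatrix}I&X\\X^\top&I\end{smallmatrix}\right)$ of orthonormal bases of $J$ and $J'$, where $\|X\|=\|P_JP_{J'}\|$. They therefore lie within $\|X\|$ of $1$, and the change has norm at most $\|P_JP_{J'}\|$. When the backward batch goes first, $J$ is known in advance and $J'$ is spanned by fresh vectors. So Lemma~\ref{lem:overlap} applies to the bound $\|P_JP_{J'}\|\le\eta$.

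\emph{Step 3: many swaps at once.} Disjoint pairs of adjacent batches produce mutually orthogonal increments of $I_j$. Swapping any number of such pairs simultaneously therefore changes $V_j^-$ by at most $\eta$.

Begin with the chronological order, viewed as $K$ groups of $\ell$ batches. Pair consecutive groups, leaving the last one alone if their number is odd. In all pairs simultaneously, transform
\[
A_1\cdots A_\ell\,B_1\cdots B_\ell\quad\text{into}\quad A_1B_1\cdots A_\ell B_\ell
\]
by $\ell(\ell-1)/2$ adjacent swaps. Each swap moves some $B_{i'}$ ahead of some $A_i$ with $i'<i$. By (D), neither depends on the other, and the order stays admissible. Then fuse each $A_iB_i$ into one batch, which (D) allows and which does not change $V_j^-$.

After $\lceil\log_2K\rceil$ such rounds we reach the parallel order. The chronological operators thus satisfy $\|V_j^--\widetilde V_j\|\le\frac12\ell^2\lceil\log_2K\rceil\eta$. All factors are contractions, so \eqref{eq:parallel} yields
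\begin{equation}\label{eq:chron}
\|V_{j+q}^-\cdots V_j^-\|\le q\big(1+\ell^2\lceil\log_2K\rceil\big)\eta.
\end{equation}

\emph{Step 4: all state sequences.} There are $K-1$ merges. For each $\sigma$ we have therefore used Lemma~\ref{lem:overlap} at most $qL+K\ell^2L\le10KL^3\le10m$ times. The probability that some bound fails for some $\sigma$ is at most
\[
2^{KS}\cdot10m\cdot81^Ne^{-d\eta^2/32}.
\]
Since $S\ge\log_2m$, this is at most $1/d$ for $\eta^2=C_3qKS/d$. Outside the failure event, \eqref{eq:chron} holds for every $\sigma$. In particular it holds for the sequence produced by the method, whose chronological execution is the actual run. Using $q\le L$, $\ell\le3L$ and $d\ge m/(2L)$ gives the first claim.

A partial isometry satisfies $V=VV^\top V$, so $\|AVB\|\le\|AV\|\,\|VB\|$ for all $A,B$. Splitting $V_L^-\cdots V_1^-$ in this way at the indices $q+1,2q+1,\dots,(t-1)q+1$ gives the second claim.
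\end{proof}

\begin{lemma}\label{lem:signal}
In the actual run, $\E\|\xi^\top V_L\cdots V_2V_1^-\|^2\le2\gamma^{2t}+C_4L^2N/d$.
\end{lemma}

\begin{proof}
Let $V_{L+1}^-$ denote the projection onto $\R\xi$. Expand $V_j=V_j^++V_j^-$ for $j\ge2$ and group the terms by their leftmost forward factor. This gives
\[
\|\xi^\top V_L\cdots V_2V_1^-\|\le\|\xi\|\Big(\|V_L^-\cdots V_1^-\|+\sum_{j=2}^L\|V_{j+1}^-V_j^+\|\Big).
\]
The range of $V_j^+$ is spanned by fresh vectors. So is the row space of $V_{j+1}^-$ for $j<L$, while $\xi$ is known from the start. Lemma~\ref{lem:overlap}, applied directly to the actual run, gives $\E[\|V_{j+1}^-V_j^+\|^2\mid\cF_0]\le C_1N/d$. Lemma~\ref{lem:window} gives $\E[\|V_L^-\cdots V_1^-\|^2\mid\cF_0]\le\gamma^{2t}+1/d$. Square the displayed inequality, apply Cauchy--Schwarz to the sum, and use $\E\|\xi\|^2=1$.
\end{proof}

\subsection{The solution direction stays hidden}

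Go through the products with $U_1$ in chronological order. Record the argument of each forward product and the answer of each backward product, and append $x_K$ at the end. This gives a list $u_1,u_2,\dots$ of length $K(1+3q)+1\le N$. Let
\[
Y_i=\operatorname{span}(P_{\R^n}u_1,\dots,P_{\R^n}u_i),\qquad Y_0=\{0\},
\]
and let $Y$ be the last of these spaces. It contains $x_0,\dots,x_K$.

\begin{lemma}\label{lem:hidden}
$\displaystyle \E\|P_Y\theta\|^2\le\frac{4N}{n}+\frac{8d}{\delta^2n}\,\E\|\xi^\top V_L\cdots V_2V_1^-\|^2$.
\end{lemma}

\begin{proof}
Let $e_i$ be the Gram--Schmidt unit vector that extends $Y_{i-1}$ to $Y_i$, or zero if the spaces coincide. Let $Q_i$ project onto $\R^n\cap Y_{i-1}^\perp$, whose dimension $n_i$ is at least $n/2$. Define
\[
\theta_i=\ip{e_i}{\theta},\qquad \zeta_i=\theta_i\big(\|Q_i\theta\|^2e_i-\theta_iQ_i\theta\big).
\]
Then $\zeta_i$ is orthogonal to $\theta,u_1,\dots,u_{i-1}$, and $\|\zeta_i\|\le|\theta_i|$.

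\emph{Integration by parts.} Condition on $U_1,\dots,U_L$ and $c$. This fixes the run, hence $e_i$ and $Q_i$. The conditional density of $\theta$ on the unit sphere of $\R^n$ is proportional to $\exp(d\delta^{-2}\ip c{W_L\theta})$, and $\zeta_i$ is a smooth tangent field on that sphere.

If $e_i\ne0$, let $e'$ range over an orthonormal basis of $\R^n\cap Y_i^\perp$. Then
\[
\zeta_i=\sum_{e'}\theta_i\ip{e'}\theta\,\big(\ip{e'}\theta e_i-\theta_ie'\big).
\]
The fields in parentheses generate rotations and have zero spherical divergence. Hence
\[
\operatorname{div}\zeta_i=\sum_{e'}\big(\ip{e'}\theta^2-\theta_i^2\big)=\|Q_i\theta\|^2-n_i\theta_i^2.
\]
It follows that $\frac n2\theta_i^2\le1-\operatorname{div}\zeta_i$, which is also true when $e_i=0$. The divergence theorem gives $-\E\operatorname{div}\zeta_i=d\delta^{-2}\E\ip c{W_L\zeta_i}$. Since $\zeta_i\perp\theta$, we have $\ip c{W_L\zeta_i}=\delta\ip\xi{W_L\zeta_i}$. Removing the conditioning, we obtain
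\begin{equation}\label{eq:stein}
\frac n2\E\theta_i^2\le1+\frac d\delta\,\E\ip\xi{W_L\zeta_i}.
\end{equation}

We evaluate the last term by conditioning on histories. Just before the $i$th product with $U_1$, the space $I_1$ lies in the span of $\theta,u_1,\dots,u_{i-1}$. Hence $\zeta_i\perp I_1$ at that time. The same holds at the end of the run for the entry $x_K$.

\emph{Forward entries and $x_K$.} Here $u_i$, and therefore $\zeta_i$, is determined by the history at the time just described. At that time $V_1\zeta_i=0$. By \eqref{eq:mean} the last term of \eqref{eq:stein} vanishes, so $\E\theta_i^2\le2/n$.

\emph{Backward entries.} Let $h_i$ be the fresh vector added to $I_1$, or zero if there is none, and put $w_i=U_1h_i$. Let $\mu_i$ be the value of $\ip\xi{V_L\cdots V_2w_i}$ just after this product. The product does not change $V_2,\dots,V_L$, and $w_i$ is known in advance. So $\mu_i$ is already determined just before the product.

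Just after the product, $\zeta_i$ is determined and $V_1\zeta_i=\ip{h_i}{\zeta_i}w_i$. By \eqref{eq:mean} and Young's inequality,
\[
\frac d\delta\E\ip\xi{W_L\zeta_i}
=\frac d\delta\E\big[\ip{h_i}{\zeta_i}\mu_i\big]
\le\frac n4\E\theta_i^2+\frac{d^2}{\delta^2n}\E\big[\|P_{\R^n}h_i\|^2\mu_i^2\big].
\]
Given the history before the product, $\|P_{\R^n}h_i\|^2$ has mean at most $2n/d$. Substituting into \eqref{eq:stein} gives
\[
\E\theta_i^2\le\frac4n+\frac{8d}{\delta^2n}\E\mu_i^2.
\]

\emph{Summation.} By \eqref{eq:mean} and the tower property, $\mu_i$ is a conditional expectation of $\ip\xi{V_L\cdots V_2w_i}$, now with the final operators. The nonzero $w_i$ form an orthonormal basis of the range of $V_1^-$. Jensen's inequality therefore gives
\[
\sum_i\E\mu_i^2\le\E\|\xi^\top V_L\cdots V_2V_1^-\|^2.
\]
Since $\|P_Y\theta\|^2=\sum_i\theta_i^2$, the lemma follows.
\end{proof}

\subsection{Completion of the proof}

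Take $C\ge C_2$. Lemmas~\ref{lem:signal} and~\ref{lem:hidden}, with $N\le5LK$ and $d\le m$, give $\E\|P_Y\theta\|^2\le C_5\Delta/\delta^2$.

Since $W_L\theta$ is a unit vector, $\|\bar c-W_L\theta\|\le2\delta\|\xi\|$. By \eqref{eq:sol}, $\|x^*-\tau_t\theta\|\le2\delta\tau_t\|\xi\|$. Every iterate lies in $Y$, so
\[
\min_{k\le K}\|\nabla\varphi(x_k)\|
\ge\tau_t\Big(\sqrt{1-\|P_Y\theta\|^2}-2\delta\|\xi\|\Big)
\ge\tau_t\big(1-\|P_Y\theta\|^2-2\delta\|\xi\|\big).
\]
Choose $\delta=\Delta^{1/3}$, which is at most $1$ by \eqref{eq:small}. The expected error is then at least $\tau_t(1-(C_5+2)\Delta^{1/3})$. This holds for every seed. Averaging over the seed, some fixed problem has at least this expected error. Taking $C\ge C_5+2$ proves Theorem~\ref{thm:lower}.\qed

\section{Proof of Theorem~\ref{thm:upper}}

\paragraph{One sketch.}
For $a,z\in\R^{2m}$ we have $\ip a{\hat z-z}=\sum_{i\ne l}a_iz_ls_is_l\mathbf 1\{h(i)=h(l)\}$. Thus $\E\hat z=z$, and
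\begin{equation}\label{eq:cs}
\E\ip a{\hat z-z}^2=\frac1r\sum_{i\ne l}\big(a_i^2z_l^2+a_iz_ia_lz_l\big)\le\frac2r\|a\|^2\|z\|^2.
\end{equation}
In particular, $\E\|\hat z\|^2\le(1+4m/r)\|z\|^2\le5(m/r)\|z\|^2$.

\paragraph{One epoch without rounding.}
Condition on $(x,y)$. For $i\ge1$, the pair $(v_i,v_{i-1})$ evolves between sketches by $G=\left(\begin{smallmatrix}2Z&-I\\I&0\end{smallmatrix}\right)$. Up to sign, the blocks of $G^i$ are Chebyshev polynomials of the second kind in $Z$, of degree at most $i$. As $Z$ is symmetric with $\|Z\|\le1$, we get $\|G^i\|\le2(i+1)\le2D$ for $i<D$. Also $|p|\le2\kappa$ on $[1/\kappa,1]$, so $|p_i|\le4\kappa$.

Let $z_l$ be the pair just before the $l$th sketch, $1\le l\le t-1$, and put $\chi=20D^2m/r$. Before the first sketch $v_i=T_i(Z)v_0$, so $\|z_1\|^2\le2$. Since $z_{l+1}=G^q\hat z_l$, we obtain $\E\|z_l\|^2\le2\chi^{l-1}$. By linearity, the vector $g$ before projection is
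\[
g=Bp(A)v_0+\sum_{l=1}^{t-1}\Lambda_l(\hat z_l-z_l),
\]
where the $n\times2m$ matrices $\Lambda_l$ do not depend on the hashes and satisfy $\|\Lambda_l\|\le8\kappa D^2$. The summands are martingale differences. Applying \eqref{eq:cs} to the $n$ rows of each $\Lambda_l$ gives
\[
\E\|g-Bp(A)v_0\|^2\le\sum_{l=1}^{t-1}\frac{2n}r\,64\kappa^2D^4\cdot2\chi^{l-1}
\le14\kappa^2D^2\frac nm\chi^{t-1}\le\varepsilon^2.
\]
The bias satisfies $\|B(p(A)-A^{-1})v_0\|\le\tau_t$. The target $BA^{-1}v_0$ lies in the ball of radius $\kappa$, so projection does not increase the error. The root mean square error of $g$ is therefore at most $\tau_t+\varepsilon$.

\paragraph{Rounding within an epoch.}
For fixed hashes, the computation before projection is linear in $v_0$ and the rounding errors. Encoding and decoding each have norm at most $\sqrt{2m}$. Hence the stored numbers, and the factors by which rounding errors are amplified, are at most $\kappa(2Dm)^{O(t)}$. Words of $O(t\log(Dm\kappa/\varepsilon))$ bits keep the total effect on $g$ below $\varepsilon/3$ for every choice of hashes.

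\paragraph{The outer iteration.}
By Assumption~\ref{ass}, the map $(x,y)\mapsto\nabla_xF-\nabla^2_{xy}f[\nabla^2_{yy}f]^{-1}\nabla_yF$ is Lipschitz with constant $(1+\kappa)^2\le4\kappa^2$. The map $y^*$ is $\kappa$-Lipschitz. Thus $\nabla\varphi$ is Lipschitz with constant $8\kappa^3=1/\alpha$.

Suppose the LL steps of an epoch achieve $\|y-y^*(x)\|\le\varepsilon/(12\kappa^2)$, and round the new $x$ with error at most $\alpha\varepsilon/3$. The update then has the form $x^+=x-\alpha(\nabla\varphi(x)+e)$. Here $\|e\|\le2\kappa+\varepsilon\le3\kappa$ always, and the conditional root mean square of $e$ is at most $\tau_t+2\varepsilon$. The descent lemma gives
\begin{equation}\label{eq:descent}
\varphi(x^+)\le\varphi(x)-\frac\alpha2\|\nabla\varphi(x)\|^2+\frac\alpha2\|e\|^2.
\end{equation}

We check the LL accuracy by induction over epochs. By \eqref{eq:descent}, each completed epoch raises $\varphi$ by at most $1$. So $\varphi(x)-\inf\varphi\le\kappa^2+K_0$, and smoothness gives $\|\nabla\varphi(x)\|^2\le16\kappa^3(\kappa^2+K_0)$. All steps and UL iterates are therefore bounded by a fixed polynomial in $\kappa/\varepsilon$, and so is the LL error at the start of the next epoch. The initial LL error is at most $1$. Each LL step with $\beta=1$ contracts the error by $1-1/\kappa$, so $O(\kappa\log(2\kappa/\varepsilon))$ steps suffice. The same bounds show that $x$ needs only $O(n\log(2n\kappa/\varepsilon))$ bits.

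Summing \eqref{eq:descent} over the $K_0$ epochs yields
\[
\E\min_{k\le K}\|\nabla\varphi(x_k)\|^2\le\frac{2\kappa^2}{\alpha K_0}+(\tau_t+2\varepsilon)^2\le(\tau_t+3\varepsilon)^2.
\]
Jensen's inequality gives the error bound. Each epoch takes $t+O(\kappa\log(2\kappa/\varepsilon))$ iterations, and the state holds $2n+r$ words and the hash seeds. Without sketching there is no variance term, and the state holds $2n+2m$ words.\qed

\section{Proofs of Theorem~\ref{thm:law} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Let $t=\lceil R\rceil$, so that $t\ge2$ and $t-1<R<t$. The hypotheses of Theorem~\ref{thm:lower} hold for large $m$, and
\[
\Delta\le o(1)+m^{1-a-t(1-b-\nu)+o(1)}\longrightarrow0
\]
by the choice of $\nu$. Hence $\liminf\cE\ge\tau_t$.

For the other direction, choose $b'\in(a,b)$ with $(t-1)(1-b')<1-a$. Let $r$ be the largest power of two not exceeding $m^{b'}$, and fix $\varepsilon\in(0,1]$. For large $m$, condition \eqref{eq:r} holds and Algorithm~\ref{alg} uses at most $S$ bits. Its iteration count does not depend on $m$, so it is eventually at most $K$. Thus $\limsup\cE\le\tau_t+3\varepsilon$. Let $\varepsilon\downarrow0$.
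\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Take $t=\lfloor1/\omega\rfloor+1$ in Theorem~\ref{thm:lower}. Then $\Delta\le o(1)+m^{1-t\omega+o(1)}\to0$.

(ii) For attainability, use Theorem~\ref{thm:upper} without sketching, with $\varepsilon=1/4$ and with $t=O(\sqrt\kappa\log\kappa)$ large enough that $\tau_t\le1/4$.

For the converse, take $t=\lceil\log_2m\rceil$ and $D=qt=\sqrt\kappa$. Then
\[
\tau_t=\frac{D^2-1}{2}\Big(1+\frac2{D-1}\Big)^{-(D-1)}\ge\frac{D^2-1}{2e^2}\longrightarrow\infty.
\]
Suppose $K\le c_qn/\log^3m$ and $KS\le c_qm/\log^{10}m$, where $c_q>0$ is sufficiently small and depends only on $q$. The base of the power in $\Delta$ is then at most $1/2$, so $\Delta\le L^3K/n+1/n\le(2C)^{-3}$ for large $m$. Theorem~\ref{thm:lower} gives $\cE\ge\tau_t/2>1$.
\end{proof}

\end{document}
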